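# A Weyl law for GMRES: the convergence curve of constant-wind convection-diffusion problems on almost every domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study GMRES, in exact arithmetic and preconditioned by the Laplacian, for the Dirichlet problem $-\Delta u+\beta\,\partial_1u=f$ in dimension $d\ge2$. Fix a source such as $f=1$, or any nonzero real-analytic function, and deform a smooth bounded domain at random according to an explicit product measure. We prove that, almost surely, the logarithmic residual reduction after $k$ steps is an explicit function of $k$, $\beta$ and the volume alone. The error consists of a polynomially small relative term and an additive $O(\log k)$, uniformly in $\beta\ge\beta_0>0$. In the plane, for fixed $\beta$,
$$\frac{\|r_k\|^2}{\|r_0\|^2}=\frac1{k!}\Big(\frac{\beta^2|\Omega|}{16\pi}\Big)^ke^{O(k^{1/2+\varepsilon})}.$$
This identifies the constant $2$, found numerically by Francesconi, Karátson, Lados and Rowlett, as the exact asymptotic constant in the planar superlinear estimate. With a weaker remainder, the upper bound on the residuals holds on every bounded open set and every conforming mesh. The two-sided law persists on fine meshes for a number of steps that is a power of $1/h$. It fails on the square and on the disk.

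## 1 Introduction

Preconditioning by the symmetric part turns a convection-diffusion operator into the identity plus a compact skew-adjoint operator [24]. Krylov methods then converge superlinearly, and there is an extensive theory of upper bounds in terms of singular values, including mesh independent ones [1, 15, 17, 25]. Upper bounds, however, do not tell us how fast the iteration really is.

Francesconi, Karátson, Lados and Rowlett [9] recently asked how the convergence depends on the geometry of the domain. They start from the estimate
$$\frac{\|r_k\|}{\|r_0\|}\le\prod_{j=1}^k\Big(1+\frac{K_0}{\rho_j^2}\Big)^{-1/2},\tag{1.1}$$
where the $\rho_j$ are the singular values of the compact part. They bound its right side by Laplace eigenvalues and prove that the resulting bound depends continuously on the domain. Moret's theorem [15] gives (1.1) with $K_0=1$. The experiments in [9] suggest that the sharp value is $K_0=2$, and this is left open there.

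We determine the residual curve itself, for constant wind and a prescribed source, on almost every domain in the sense of Section 2.3. To leading order the only geometric quantity that matters is the volume. A single formula covers the superlinear regime, the convection-dominated regime and the transition between them. In the first regime it explains the value $K_0=2$ and shows that this value is specific to the plane. In the second, for a range of small tolerances, it gives the iteration count with its exact constant. The count involves $\beta^{d/(d+1)}$, where the classical linear estimate has $\beta$.

The closest earlier work is that of Beckermann and Kuijlaars [3, 4] on conjugate gradients, based on the constrained equilibrium problem [8, 19]. The description of a convergence curve by an integral of Green functions is theirs. Their theory gives root asymptotics for sequences of matrices, and its sharpness requires separation hypotheses on the eigenvalues and information on the components of the right-hand side. Beckermann and Helart [2] obtained upper bounds of this kind for a single matrix. The factorial law in the abstract has an exactly solvable model in the Tricomi–Carlitz polynomials (see [22]). The acceleration of conjugate gradients by power-law eigenvalue decay is known for ill-posed problems; see [23] and its references.

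Two things have to be added to reach a PDE with prescribed data. The first is a lower bound that remains accurate when the point at which the residual polynomial is normalized approaches the spectrum. The second is a proof that the separation and nondegeneracy hypotheses actually hold. Generic simplicity of the spectrum [14, 21] and generic nonvanishing of eigenfunction means [5, 6] are qualitative statements and do not suffice. We prove polynomial lower bounds for the gaps and for the relevant modal coefficients. (Quantitative level spacing for random Schrödinger operators was obtained by a different method in [7].)

Section 2 introduces the problem and states the law. Section 3 contains the two-sided polynomial estimates, and Section 4 verifies their hypotheses on random domains. Section 5 passes to the discrete level. Section 6 derives the consequences and treats two exceptional domains.

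## 2 Iterative solution of the model problem: the convergence law

### 2.1 The convection-diffusion problem and the iteration

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a nonempty bounded open set, let $\beta>0$, and let $f\in L^2(\Omega)$ be real and nonzero. We consider
$$-\Delta u+\beta\,\partial_1u=f,\qquad u\in H_0^1(\Omega).$$
For $d=2$ and $f=1$ this is the test problem of [9, Section 5].

On the complex space $H_0^1(\Omega)$ put $\langle u,v\rangle=\int\nabla u\cdot\nabla\bar v$, with norm $\|\cdot\|$. Define $T$ and $r_0$ by
$$\langle Tu,v\rangle=-i\int_\Omega\partial_1u\,\bar v,\qquad\langle r_0,v\rangle=\int_\Omega f\bar v.$$
The operator $T$ is compact and self-adjoint, and the preconditioned equation is $(I+i\beta T)u=r_0$. The residuals of GMRES/GCR in this inner product, started from zero, satisfy
$$\|r_k\|=\min\{\|P(T)r_0\|:\ \deg P\le k,\ P(iy)=1\},\qquad y:=1/\beta.\tag{2.1}$$
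Since $iT$ and $r_0$ are real, real and complex arithmetic give the same minimum. We write
$$\mathcal E_k:=\log\big(\|r_0\|/\|r_k\|\big)\in[0,\infty].$$

### 2.2 Relationship with the Laplace eigenfunctions

Let $\lambda_j=\kappa_j^2$, $\kappa_j>0$, be the Dirichlet eigenvalues of $\Omega$, with real $L^2$-orthonormal eigenfunctions $\phi_j$. The following substitution is classical in the theory of Rossby basin modes [18].

**Lemma 2.1.** *The eigenvalues of $T$ are $\pm\tau_j$, where $\tau_j=1/(2\kappa_j)$, with eigenfunctions $e^{\pm i\kappa_jx_1}\phi_j$. If $\lambda_j$ is simple, each of the two corresponding components of $r_0$ has norm $|Y_j|/(\sqrt2\,\kappa_j)$, where*
$$Y_j:=\int_\Omega fe^{-i\kappa_jx_1}\phi_j.$$

*Proof.* If $Tu=0$, then $\partial_1u=0$ and so $u=0$. For real $\kappa\ne0$, the equation $Tu=u/(2\kappa)$ means $-\Delta u+2i\kappa\,\partial_1u=0$. With $u=e^{i\kappa x_1}\phi$ it becomes $-\Delta\phi=\kappa^2\phi$. Finally, $\|e^{\pm i\kappa_jx_1}\phi_j\|^2=2\kappa_j^2$, and $f$ is real. ∎

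Let $v_d$ be the volume of the unit ball in $\mathbb R^d$. Weyl's law holds on every bounded open set [10], and it reads
$$\#\{j:\tau_j>x\}=\Theta x^{-d}+o(x^{-d})\quad(x\to0),\qquad\Theta=\frac{v_d|\Omega|}{(4\pi)^d}.\tag{2.2}$$
If $\partial\Omega$ is Lipschitz, the remainder is $O(x^{1-d}\log(1/x))$ by Courant's estimate; see [16]. In that case, for each $\eta\in(0,1)$,
$$\big|\#\{j:\tau_j>x\}-\Theta x^{-d}\big|\le Cx^{\eta-d}\qquad(x>0).\tag{2.3}$$

The law is expressed through the quantities
$$\alpha:=\Big(\frac{2\pi v_{d-1}}{v_d}\,\Theta\Big)^{1/d},\qquad\Phi_k(\beta):=\int_0^k\operatorname{arsinh}\frac{t^{1/d}}{\alpha\beta}\,dt,\qquad\vartheta_k:=\min\Big\{1,\frac{k^{1/d}}\beta\Big\}.\tag{2.4}$$
Thus $\alpha=(2\pi v_{d-1}|\Omega|)^{1/d}/(4\pi)$, which equals $\sqrt{|\Omega|/(4\pi)}$ in the plane. Note that $\Phi_k(\beta)\ge c\,k\vartheta_k$.

### 2.3 Random deformations and the main theorem

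Fix an integer $m\ge4$ and a bounded domain $\Omega_0$ of class $C^m$. Fix also $\chi\in C_c^\infty((-2,2)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]^d$. For indices $\iota=(l,q,e)\in\mathbb N_0\times\mathbb Z^d\times\{e_1,\dots,e_d\}$ put
$$V_\iota(x)=2^{-(m+1)l}\chi(2^lx-q)\,e.$$
Let the $\omega_\iota$ be independent and uniformly distributed on $[-1,1]$, and set
$$F_\omega=I+\delta\sum_\iota\omega_\iota V_\iota,\qquad\Omega_\omega=F_\omega(\Omega_0).$$
The series converges in $C^m$, and $\|F_\omega-I\|_{C^m}\le C\delta$. We allow any $\delta>0$ so small that $\|F_\omega'-I\|_\infty\le1/4$ for all $\omega$. "Almost every domain" refers to these measures.

**Assumption 2.2.** The source $f$ is a real function in $C^3(\mathbb R^d)$, and $|f|^{-\theta}$ is locally integrable for some $\theta>0$.

This includes every $C^3$ function without zeros and every nonzero real-analytic function on $\mathbb R^d$.

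**Theorem 2.3.**

*(i) For every bounded open set $\Omega$ and every $\beta_0>0$ there is a sequence $\epsilon_k\to0$ such that, for all $f$, all $k\ge2$ and all $\beta\ge\beta_0$,*
$$\mathcal E_k\ge\Phi_k(\beta)-\epsilon_k\,k\vartheta_k-\log4.$$

*(ii) Let $f$ satisfy Assumption 2.2. For almost every $\omega$, the following holds on $\Omega=\Omega_\omega$. For all $\varepsilon,\beta_0>0$ there is a constant $C$ such that*
$$\big|\mathcal E_k-\Phi_k(\beta)\big|\le C\big(k^{1-1/d+\varepsilon}\vartheta_k+\log k\big)\qquad(k\ge2,\ \beta\ge\beta_0).\tag{2.5}$$

The proof is completed in Section 4.4.

## 3 Two-sided residual estimates in terms of the eigenvalue counting function

In this section $T$ is any compact self-adjoint operator, $r_0\ne0$, and $\|r_k\|$ is given by (2.1). The number $\Theta>0$ is arbitrary, and $\alpha,\Phi_k,\vartheta_k$ are defined by (2.4).

### 3.1 Green functions of an interval

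We use standard formulas from potential theory [20]. Let $z=iy$ and $a>0$. Denote by $g_a(\cdot)$ and $g_a(\cdot,z)$ the Green functions of $\overline{\mathbb C}\setminus[-a,a]$ with poles at $\infty$ and at $z$, both extended by zero to $[-a,a]$. If $y=a\sinh v$ and $u\ge0$, the Joukowski map gives
$$g_a(z)=v,\qquad g_a(\pm a\cosh u)=u,\qquad g_a(\pm a\cosh u,z)=\operatorname{artanh}(\tanh u\tanh v).\tag{3.1}$$

Let $\mathfrak e_a$ be the arcsine probability measure on $[-a,a]$, and let $d\mathfrak p=y\,dx/(\pi(x^2+y^2))$ be the Poisson measure on $\mathbb R$. The harmonic measure of $[-a,a]$ at $z$ is $d\mathfrak h=\varrho\,d\mathfrak p$, where $\varrho(x)=\sqrt{(a^2+y^2)/(a^2-x^2)}$ for $|x|<a$. For $\zeta\in\mathbb C$ and $s\in\mathbb R$,
$$\int\log|\zeta-x|\,d\mathfrak e_a(x)=\log(a/2)+g_a(\zeta),\tag{3.2}$$
$$\int\log|x-s|\,d\mathfrak h(x)=\log|z-s|+g_a(s,z)-g_a(z).\tag{3.3}$$
Integrating (3.3) against $\mathfrak e_b$ and using (3.2), we get
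$$\int g_a(s,z)\,d\mathfrak e_b(s)=g_a(z)-g_b(z)\qquad(b\ge a).\tag{3.4}$$

Put $a_t=\alpha t^{-1/d}$ and $\sigma=\int_0^\infty\mathfrak e_{a_t}\,dt$. The constant $\alpha$ is chosen so that $\sigma$ is the Weyl distribution:
$$\sigma((x,\infty))=\frac1\pi\Big(\frac\alpha x\Big)^d\int_0^{\pi/2}\cos^du\,du=\frac{v_d}{2\pi v_{d-1}}\Big(\frac\alpha x\Big)^d=\Theta x^{-d}.\tag{3.5}$$
Moreover, $\Phi_k(\beta)=\int_0^kg_{a_t}(z)\,dt$.

### 3.2 Upper bounds for the residuals

The next estimate is an analogue of [2, Corollary 1.6], which treats conjugate gradients with outliers on one side. Our proof is different. It combines Kolmogorov's argument for Cauchy transforms with the entropy inequality familiar from sum rules [13].

**Theorem 3.1.** *Let $N$ be a nonincreasing function such that, for each $x>0$, neither $T$ nor $-T$ has more than $N(x)$ distinct eigenvalues in $(x,\infty)$. Then, for all $a>0$ and $k\ge1$,*
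$$\mathcal E_k\ge(k-1)g_a(z)-2\int_a^\infty N(x)\,\partial_xg_a(x,z)\,dx-\log4.$$

*Proof.* We may assume $\|r_0\|=1$ and $r_k\neq0$. Restrict $T$ to the closed invariant subspace generated by $r_0$, on which its eigenvalues are simple. The compression of $T$ to $\operatorname{span}\{r_0,\dots,T^kr_0\}$ has distinct eigenvalues $s_0,\dots,s_k$, and $\|P(T)r_0\|\le\max_l|P(s_l)|$ whenever $\deg P\le k$.

Let $Q(x)=\prod_l(x-s_l)$. In Lagrange's formula, prescribe values $P(s_l)$ of equal modulus and suitable phases. This gives $\|r_k\|\le R$, where
$$\frac1R=\sum_l\frac{|Q(z)|}{|Q'(s_l)|\,|z-s_l|}.$$

The rational function $F=R|Q(z)|/Q$ has real residues. Split its partial fractions according to their signs, as $F=F_+-F_-$. By the definition of $R$, we have $|F_+(z)|+|F_-(z)|\le1$. In the upper half-plane $\operatorname{Re}(iF_\pm)\ge0$, so $|F_\pm|^{1/2}$ is bounded by the nonnegative harmonic function $\sqrt2\operatorname{Re}\sqrt{iF_\pm}$. Hence
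$$\int|F|^{1/2}d\mathfrak p\le\sqrt2\,\big(|F_+(z)|^{1/2}+|F_-(z)|^{1/2}\big)\le2.$$

Formula (3.3) at $s=\pm a$ gives $\int\log\varrho\,d\mathfrak h=g_a(z)$. Jensen's inequality, applied to $|F|^{1/2}/\varrho$ and the measure $\mathfrak h$, therefore yields
$$\int\log|F|\,d\mathfrak h\le\log4+2g_a(z).$$
By (3.3), the left side equals $\log R+(k+1)g_a(z)-\sum_lg_a(s_l,z)$. By the min-max principle, at most $2N(x)$ of the $|s_l|$ exceed $x$. Since $g_a(s,z)$ is nondecreasing in $|s|$, the claim follows. ∎

**Corollary 3.2.** *Let $\Gamma_k=\sup_{x\ge a_k}(x/a_k)\,(N(x)-\Theta x^{-d})_+$. For $k\ge2$ and $\beta\ge\beta_0$,*
$$\mathcal E_k\ge\Phi_k(\beta)-C(\Gamma_k+\log k)\,\vartheta_k-\log4,$$
*where $C$ depends only on $d,\Theta,\beta_0$. Moreover:*

- *if $N$ vanishes for large $x$ and $\limsup_{x\to0}x^dN(x)\le\Theta$, then $\Gamma_k=o(k)$;*
- *if $N(x)\le\Theta x^{-d}+O(x^{\eta-d})$ with $0<\eta<1$, then $\Gamma_k=O(k^{1-\eta/d})$.*

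*Proof.* Take $a=a_k$. By (3.4) and (3.5),
$$2\int_a^\infty\Theta x^{-d}\,\partial_xg_a(x,z)\,dx=\int g_a(\cdot,z)\,d\sigma=kg_a(z)-\Phi_k(\beta).$$
By (3.1), $0\le\partial_ug_a(a\cosh u,z)\le\tanh v\le C\vartheta_k$. So the excess of $N$ over $\Theta x^{-d}$ contributes at most $C\Gamma_k\vartheta_k\int_0^\infty du/\cosh u$. Also $g_a(z)\le C\vartheta_k\log k$. This proves the inequality.

In the first case, for each $\varepsilon>0$ we have $\Gamma_k\le\varepsilon a_k^{-d}+C_\varepsilon/a_k$, so $\Gamma_k=o(k)$. In the second, $\Gamma_k\le Ca_k^{\eta-d}$ because $1+\eta<d$. ∎

### 3.3 Lower bounds for the residuals

**Theorem 3.3.** *Let $0<\eta<1$, $A\ge3$ and $\beta_0>0$. There are $k_0$ and $C$, depending only on these numbers and on $d,\Theta$, with the following property. Let $k\ge k_0$, and let $X\subset(k^{-2},A]$ be a finite set such that*

*(a) $|\#(X\cap(x,\infty))-\Theta x^{-d}|\le Ax^{\eta-d}$ for all $x\ge k^{-2}$;*

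*(b) distinct points of $X$ are at distance at least $k^{-A}$;*

*(c) for each $\xi\in X$, the components of $r_0$ in $\ker(T-\xi)$ and in $\ker(T+\xi)$ have norm at least $k^{-A}\|r_0\|$.*

*Then, for all $\beta\ge\beta_0$,*
$$\mathcal E_k\le\Phi_k(\beta)+Ck^{1-\eta/d}(\log k)^3\,\vartheta_k+C\log k.$$

We interpolate at eigenvalues distributed approximately like $\int_0^k\mathfrak e_{a_t}dt$. A uniform estimate of the discretization error would be too large when $\beta\gg k^{1/d}$. We therefore add a small measure whose potential absorbs this error at each node separately.

*Proof.* Write
$$a=a_k,\qquad L=\log k,\qquad B=k^{1-\eta/d}\asymp ka^\eta\asymp a^{\eta-d},\qquad w(x)=\min\{1,(x/a)^{1+\eta}\}.$$
Throughout, $k$ is large; in particular $2BL^2\le k$.

*Step 1: the target measure.* Define the even measure
$$\nu=\int_0^k\mathfrak e_{a_t}\,dt+BL^2\int_0^a\mathfrak e_b\,w'(b)\,db,$$
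of total mass $k+BL^2$. In $\sigma$, the measures $\mathfrak e_b$ with $b<a$ occur with density at least $k/a$ in $b$. Since $BL^2w'\le k/a$, it follows that $\nu\le\sigma$.

The density of $\nu$ satisfies $\nu'\le Ck/a$. For $x\ge a/2$ this follows from $\nu\le\sigma$ and (3.5). For $0<x<a/2$ it follows from $\mathfrak e_{a_t}'(x)\le C/a$ for $t\le k$, together with $\int_x^ab^\eta(b^2-x^2)^{-1/2}db\le Ca^\eta$.

By (3.2), the potential $\int\log|\zeta-x|\,d\nu(x)$ differs by a constant from
$$V(\zeta)=\int_0^kg_{a_t}(\zeta)\,dt+BL^2\int_0^ag_b(\zeta)\,w'(b)\,db.$$
We have $g_b(x)\ge1$ for $b\le x/2$, and $w(x/2)\ge w(x)/4$. Also, concavity of $\operatorname{arsinh}$ gives $\int_0^ag_b(iy)w'(b)\,db\le\operatorname{arsinh}(Cy/a)$. Hence
$$V(x)\ge\tfrac14BL^2w(x)\quad(x>0),\qquad V(iy)\le\Phi_k(\beta)+CBL^3\vartheta_k.\tag{3.6}$$

*Step 2: choice of nodes.* Run through $X$ in decreasing order. Select a point $\xi$ if the number of selected points, including $\xi$, would not exceed $\nu((\xi,\infty))$. Let $Z$ be the selected set, and put
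$$D(x)=\nu((x,\infty))-\#(Z\cap(x,\infty))\ge0.$$
We claim that
$$D(x)\le C\,(1+Bw(x))\qquad(x\ge0).\tag{3.7}$$

Let $x\ge k^{-2}$. Let $x'$ be the smallest rejected point above $x$, or $x'=\infty$ if there is none. Then $D(x')<1$, and all points of $X\cap(x,x')$ were selected. Using (a) for the second inequality, we obtain
$$D(x)\le1+\nu((x,x')),\qquad D(x)\le1+2Ax^{\eta-d}-(\sigma-\nu)((x,x')).\tag{3.8}$$
Choose a constant $c_0>0$ such that $\nu'\le\sigma'/2$ on $(0,2c_0a)$. For $x\ge c_0a$, the second inequality gives $D(x)\le1+CB$, which proves (3.7) there.

For $k^{-2}\le x<c_0a$, put $\ell=C_1x^{1+\eta}$ with a large constant $C_1$. Then $\ell\le x$ for large $k$. If $x'\le x+\ell$, the first inequality in (3.8) gives $D(x)\le1+Ck\ell/a\le1+CBw(x)$. Otherwise
$$(\sigma-\nu)((x,x'))\ge\tfrac12\sigma((x,x+\ell))\ge2Ax^{\eta-d},$$
and the second inequality gives $D(x)\le1$.

Finally, for $x<k^{-2}$ we have $D(x)\le D(k^{-2})+\nu((0,k^{-2}))\le C$. This proves (3.7). Taking $x=0$, we see that $k+1\le2\,\#Z\le2k$.

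*Step 3: the Lagrange polynomials.* Let $\ell_{\pm\xi}$, $\xi\in Z$, be the Lagrange basis for the nodes $Z\cup(-Z)$. Then
$$|\ell_{\pm\xi}(iy)|=\frac{\sqrt{\xi^2+y^2}}{2\xi}\prod_{x\in Z\setminus\{\xi\}}\frac{x^2+y^2}{|x^2-\xi^2|}.\tag{3.9}$$
We show that
$$\log|\ell_{\pm\xi}(iy)|\le\Phi_k(\beta)+CBL^3\vartheta_k+CL.\tag{3.10}$$
The left side increases with $y$, and the right side is $O(L)$ at $y=k^{-2}$. So we may assume $k^{-2}\le y\le1/\beta_0$. Put
$$\varphi(x)=\log\frac{x^2+y^2}{(x+\xi)\max\{|x-\xi|,k^{-A}\}}\qquad(x\ge0).$$
By (b) and (3.9), $\log|\ell_{\pm\xi}(iy)|\le\sum_{x\in Z}\varphi(x)$. Since $\nu$ is even, $\int_0^\infty\varphi\,d\nu\le V(iy)-V(\xi)$. Integration by parts gives
$$\sum_{x\in Z}\varphi(x)-\int_0^\infty\varphi\,d\nu=-\varphi(0)D(0)-\int_0^\infty\varphi'D\,dx.\tag{3.11}$$

Let $R=\max\{\xi,y\}$. Both $|\varphi(0)|$ and the variation of $\varphi$ on $[0,2R]$ are at most $CL$. Indeed, $\varphi$ is a sum of three piecewise monotone logarithms whose arguments there lie between $k^{-C}$ and $C$. For $x>2R$,
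$$|\varphi'(x)|=\frac{2x(\xi^2+y^2)}{(x^2+y^2)(x^2-\xi^2)}\le\frac{CR^2}{x^3},\qquad w(x)\le w(R)\Big(\frac xR\Big)^{1+\eta}.$$
Since $\eta<1$, (3.7) bounds (3.11) by $CL(1+Bw(R))\le CL(1+Bw(\xi)+B\vartheta_k)$. By (3.6), the term $CLBw(\xi)$ is at most $V(\xi)$ for large $k$. The second estimate in (3.6) now gives (3.10).

*Step 4: conclusion.* Let $P$ be the minimizer in (2.1). There are at least $k+1$ nodes, so interpolation and (c) give
$$1=|P(iy)|\le\sum_{\xi\in Z\cup(-Z)}|\ell_\xi(iy)|\,|P(\xi)|\le2k^{A+1}\max_\xi|\ell_\xi(iy)|\;\frac{\|r_k\|}{\|r_0\|}.$$
Together with (3.10), this proves the theorem. ∎

## 4 Eigenvalue gaps and modal coefficients under random deformations

### 4.1 Uniform estimates

Here $\Omega=\Omega_\omega$, $n$ is its outer normal, $\mu_j=1/\lambda_j$, and $j\ge2$. The constants $c,C>0$ may change from line to line, also in exponents, and are independent of $j$, $\omega$ and $\iota$. The domains are uniformly of class $C^4$, and $c\le\lambda_j\le Cj^{2/d}$. We use four facts.

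**(F1)** The unitary map $u\mapsto(u\circ F_\omega)\sqrt{\det F_\omega'}$ transplants the inverse Dirichlet Laplacian to a compact positive operator $R_\omega$ on $L^2(\Omega_0)$, with eigenvalues $\mu_j$. The coefficients of the transplanted Laplacian are analytic in each $\omega_\iota$. By the uniform $H^2$ estimate and a Neumann series, $R_\omega$ extends holomorphically in that coordinate to a fixed neighbourhood of $[-1,1]$, with $\|R_\omega\|_{L^2\to H^2}\le C$.

**(F2)** If $u\in H_0^1(\Omega)$ and $(-\Delta-\lambda_j)u=v$, then Schauder estimates and interpolation [11] give
$$\|u\|_{C^3(\overline\Omega)}\le j^C\big(\|v\|_{C^2(\overline\Omega)}+\|u\|_{L^2}\big).$$

**(F3)** Rellich's identity $\int_{\partial\Omega}(x\cdot n)(\partial_n\phi_j)^2=2\lambda_j$ implies $\max_{\partial\Omega}|\partial_n\phi_j|\ge c$.

**(F4)** For each $p\in\partial\Omega$ and $0<r\le c$ there are an index $\iota$ and a sign such that changing $\omega_\iota$ by $\pm s$ turns $\Omega$ into $\Omega_s=(I+s\,b\,e)(\Omega)$. Here $e$ is a constant unit vector and $b$ is a function, with
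$$e\cdot n\le-c\ \text{ on }\partial\Omega\cap B(p,2r),\qquad c\,r^{m+1}\mathbf 1_{B(p,cr)}\le b\le Cr^{m+1}\mathbf 1_{B(p,r)}.$$
To see this, take $2^{-l}$ comparable to a small multiple of $r$, take $q$ nearest to $2^lF_\omega^{-1}(p)$, and take the coordinate direction in which $n(p)$ has its largest component.

We call this the *bump of radius $r$ at $p$*. It satisfies $\Omega_s\subset\Omega$ for small $s\ge0$, and
$$\int_{\partial\Omega}b\asymp r^{m+d},\qquad\int_{\partial\Omega}b^2\asymp r^{2m+d+1}.\tag{4.1}$$
The indices of all bumps of radius at least $r$ lie in a deterministic set with at most $Cr^{-d}$ elements.

### 4.2 Separation of the eigenvalues

**Proposition 4.1.** *For $j\ge2$ and $\varepsilon>0$ we have $\mathbb P(\mu_j-\mu_{j+1}\le\varepsilon)\le j^C\varepsilon$.*

*Proof.* Let $\gamma=\mu_j-\mu_{j+1}$ and $S_j=\mu_1+\dots+\mu_j$. For a given $\iota$, a prime denotes the derivative in $s=\omega_\iota$. Write $R'_{lq}$ for the matrix elements of $R_\omega'$ in the transplanted eigenbasis, and put
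$$\mathbf v_\iota=\big(R'_{jj}-R'_{j+1,j+1},\ 2R'_{j,j+1}\big).$$
We show that each $\mathbf v_\iota$ has small mean square on $\{\gamma\le\varepsilon\}$, while at every point of this event some $\mathbf v_\iota$ is not small.

*Step 1.* Freeze all coordinates except $s\in[-1,1]$. By Ky Fan's principle, $S_j$ is the maximum of $\operatorname{tr}(\Pi R_\omega)$ over orthogonal projections $\Pi$ of rank $j$. By (F1), $\|R_\omega'\|,\|R_\omega''\|\le C$. So $S_j$ is $Cj$-Lipschitz and $S_j+Cjs^2$ is convex. Consequently $S_j'$, and also $\gamma'=2S_j'-S_{j-1}'-S_{j+1}'$, have supremum norm and total variation at most $Cj$.

By analytic perturbation theory [12], outside a finite set of values of $s$ the eigenvalues $\mu_1,\dots,\mu_{j+1}$ are analytic with locally constant multiplicities. At such points $R_\omega'$ compresses to a scalar on each of their eigenspaces. Thus, for any eigenbasis, the first entry of $\mathbf v_\iota$ is $\gamma'$, and the second vanishes if $\gamma=0$. If $\gamma>0$, second-order perturbation theory gives
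$$S_j''=\sum_{l\le j}R''_{ll}+2\sum_{l\le j<q}\frac{(R'_{lq})^2}{\mu_l-\mu_q}\ge-Cj+\frac{2(R'_{j,j+1})^2}\gamma.$$
Hence, almost everywhere,
$$|\mathbf v_\iota|^2\le\Psi_\iota:=(\gamma')^2+2\gamma\,(|S_j''|+Cj).$$
Integrating by parts, as in Tanaka's estimate for local times, we find
$$\int_{\{\gamma\le\varepsilon\}}(\gamma')^2ds=\int_{-1}^1\gamma'\,(\min\{\gamma,\varepsilon\})'\,ds\le Cj\varepsilon.$$
Since also $\int|S_j''|\,ds\le Cj$, Fubini's theorem gives
$$\mathbb E\big[\Psi_\iota\mathbf 1_{\{\gamma\le\varepsilon\}}\big]\le Cj\varepsilon.\tag{4.2}$$

*Step 2.* Let $W$ be the velocity field of a deformation of $\Omega$. The operator $\mathcal X=W\cdot\nabla+\frac12\operatorname{div}W$ is skew-symmetric in $L^2$ on $H_0^1(\Omega)$. The derivative of the transplanted Dirichlet form at $(\phi_l,\phi_q)$ is
$$\int_{\partial\Omega}(W\cdot n)\,\partial_n\phi_l\,\partial_n\phi_q-\int_\Omega\nabla\mathcal X\phi_l\cdot\nabla\phi_q-\int_\Omega\nabla\phi_l\cdot\nabla\mathcal X\phi_q.$$
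Applying Green's formula and multiplying by $-\mu_l\mu_q$, we obtain Hadamard's formula
$$R'_{lq}=\mu_l\mu_q\int_{\partial\Omega}(W\cdot n)\,\partial_n\phi_l\,\partial_n\phi_q+(\mu_l-\mu_q)\int_\Omega(\mathcal X\phi_l)\phi_q.$$

By (F3), choose $p\in\partial\Omega$ with $|\partial_n\phi_j(p)|\ge c$. Put $\xi=\mu_j\partial_n\phi_j(p)$ and $\zeta=\mu_{j+1}\partial_n\phi_{j+1}(p)$. For the bump of radius $r$ at $p$, (F2) gives
$$\pm\mathbf v_\iota=\Big(\int_{\partial\Omega}b\,e\cdot n\Big)\Big[(\xi^2-\zeta^2,\,2\xi\zeta)+O(j^Cr)\Big]+O(j^C\gamma).$$
The vector $(\xi^2-\zeta^2,2\xi\zeta)$ has length $\xi^2+\zeta^2\ge j^{-C}$. Choose first $r=j^{-C_1}$ with $C_1$ large, and then $C_2$ larger still. By (4.1), $|\mathbf v_\iota|\ge j^{-C}$ whenever $\gamma\le j^{-C_2}$.

The index $\iota$ lies in a deterministic set of size $j^C$. Summing (4.2) over this set proves the proposition for $\varepsilon\le j^{-C_2}$. For larger $\varepsilon$ it is trivial. ∎

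### 4.3 Lower bounds for the modal coefficients

The first shape derivative of $Y_j$ is expressed by an adjoint state, as for eigenfunction means in [5, 6]. It degenerates where this state has vanishing Cauchy data. We show that the second derivative then detects the boundary value of $f$.

**Proposition 4.2.** *Under Assumption 2.2, there is a constant $A$ such that $\mathbb P(\lambda_j\text{ is simple and }|Y_j|\ge j^{-A})\ge1-Cj^{-2}$ for all $j\ge3$.*

*Proof. Step 1: a good event.* By (F2) and (F3), there is a deterministic set of at most $j^C$ points $x\in\partial\Omega_0$ such that, for every $\omega$, one of them satisfies $|\partial_n\phi_j(F_\omega(x))|\ge c$.

For each fixed $x$, the random point $F_\omega(x)$ stays in a bounded set and has density at most $(2\delta)^{-d}$. This follows by conditioning on all coordinates except the $d$ coordinates belonging to $l=0$ and one $q$ with $\chi(x-q)=1$. Hence $\mathbb P(|f(F_\omega(x))|<t)\le Ct^\theta$.

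Combining this with Proposition 4.1, we obtain an event $\mathcal G_j$ of probability at least $1-Cj^{-2}$ with two properties. First, $\mu_j$ is simple and at distance at least $j^{-C}$ from the other eigenvalues. Second, some $p\in\partial\Omega$ satisfies $|f(p)|\ge j^{-C}$ and $|\partial_n\phi_j(p)|\ge c$.

Fix $\omega\in\mathcal G_j$ and drop the index $j$ from $\phi_j,\kappa_j,Y_j$. Put $f_\kappa=fe^{-i\kappa x_1}$. By the Fredholm alternative there are $\psi,\psi_1\in H_0^1(\Omega)$ with
$$(-\Delta-\kappa^2)\psi=f_\kappa-Y\phi,\qquad(-\Delta-\kappa^2)\psi_1=\tilde f:=2\kappa\psi-ix_1f_\kappa.$$
The free multiples of $\phi$ are fixed by requiring $\int\tilde f\phi=0$ and $\int\psi_1\phi=0$.

Shift any one coordinate by $s$, and denote the resulting objects by $\Omega_s,\kappa_s,\phi_s,Y(s)$. Let $q_s\,dS$ be the pullback of $\partial_n\phi_s\,dS$ from $\partial\Omega_s$ to $\partial\Omega$. By (F1) and the Riesz projection formula, the transplanted eigenpair is holomorphic for $|s|\le j^{-C}$, with $H^2$ norm at most $j^C$. Using also (F2), we can therefore choose $M=j^{C_1}$ such that:

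- $|f(p)|\ge1/M$ and $|\partial_n\phi(p)|\ge1/M$;
- $\phi,\psi,\psi_1,f_\kappa$ have $C^3$ norm at most $M$;
- $Y(s)$ has $C^3$ norm at most $M$ on $|s|\le1/M$;
- $q_s=\partial_n\phi+s\dot q+o(s)$ in $L^2(\partial\Omega)$, with $\|\dot q\|_{L^2}\le M$;
- $|1-\int\phi\phi_s|=\frac12\|\phi-\phi_s\|_{L^2}^2\le Ms^2$ for small $s$, where the functions are extended by zero.

By increasing $C_1$, we may assume that $M$ exceeds any fixed constant.

*Step 2: two shape derivatives.* Take a bump, and let $s\downarrow0$, so that $\Omega_s\subset\Omega$. Integrals containing $b$ are over $\partial\Omega$. For $u\in\{\phi,\psi,\psi_1\}$, Green's formula gives
$$\int_{\Omega_s}\phi_s\,(-\Delta-\kappa^2)u=J_u(s)+(\kappa_s^2-\kappa^2)\int_{\Omega_s}u\,\phi_s,\tag{4.3}$$
where $J_u(s)=\int_{\partial\Omega}u(x+sb(x)e)\,q_s(x)\,dS$. Since $u=0$ on $\partial\Omega$,
$$J_u(s)=s\int b\,\partial_eu\,\partial_n\phi+\frac{s^2}2\int\big(b^2\partial_e^2u\,\partial_n\phi+2b\,\partial_eu\,\dot q\big)+o(s^2).$$
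With $u=\phi$ and $u=\psi_1$, identity (4.3) yields
$$|\kappa_s-\kappa|+\Big|\int\tilde f\phi_s\Big|\le CM^2s\int b+o(s).$$
Now use (4.3) with $u=\psi$, and expand $e^{-i(\kappa_s-\kappa)x_1}$ in the definition of $Y(s)$. This gives
$$Y(s)=Y\int\phi\phi_s+J_\psi(s)+(\kappa_s-\kappa)\int\tilde f\phi_s+O\big(M|\kappa_s-\kappa|^2\big).$$
Comparing Taylor coefficients, we obtain
$$Y'(0)=\int b\,\partial_e\psi\,\partial_n\phi,\tag{4.4}$$
$$\Big|Y''(0)-\int b^2\partial_e^2\psi\,\partial_n\phi\Big|\le CM^5\Big(\int b\Big)^2+CM\sup_{\partial\Omega\cap\{b>0\}}|\nabla\psi|+CM|Y|.\tag{4.5}$$

*Step 3: nondegeneracy.* We claim that some bump of radius at least $M^{-C}$ satisfies
$$|Y|+|Y'(0)|+|Y''(0)|\ge M^{-C}.\tag{4.6}$$
Put $r=M^{-8}$, $t=r^{2m+d+2}$ and $\Sigma=\partial\Omega\cap B(p,r)$. On $\Sigma$ we have $|\partial_n\phi|\ge1/(2M)$.

Suppose first that $|\nabla\psi(p')|\ge t$ for some $p'\in\Sigma$. Take the bump of radius $tM^{-4}$ at $p'$. Since $\nabla\psi$ is normal to the boundary, $|\partial_e\psi\,\partial_n\phi|\ge ct/M$ at $p'$. This product varies by at most $CtM^{-2}$ on the support of the bump. So (4.4) and (4.1) give $|Y'(0)|\ge M^{-C}$.

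Suppose instead that $|\nabla\psi|<t$ on $\Sigma$. Take the bump of radius $r$ at $p$. Taylor's formula along boundary curves shows that the tangential derivatives of $\nabla\psi$ at $p$ are $O(t/r+Mr)=O(Mr)$. The equation for $\psi$ gives $\Delta\psi(p)=-f_\kappa(p)$, and therefore
$$\nabla^2\psi(p)=-f_\kappa(p)\,n(p)\otimes n(p)+O(Mr).$$
It follows that, on $\Sigma$,
$$\partial_e^2\psi\,\partial_n\phi=-(e\cdot n(p))^2f_\kappa(p)\,\partial_n\phi(p)+O(M^2r).$$
The constant term has modulus at least $cM^{-2}$, so
$$\Big|\int b^2\partial_e^2\psi\,\partial_n\phi\Big|\ge cM^{-2}\int b^2.$$
By (4.1), the first two terms on the right of (4.5) are at most
$$C\big(M^5r^{d-1}+Mr\big)\int b^2\le CM^{-3}\int b^2,$$
where we used $d\ge2$. Hence $|Y''(0)|+CM|Y|\ge cM^{-2}\int b^2$, and (4.6) follows.

*Step 4: the probability.* Let $\varepsilon$ be less than half the right side of (4.6). If $\omega\in\mathcal G_j$ and $|Y|<\varepsilon$, then one of at most $M^C$ deterministic indices $\iota$ satisfies $|Y'|+|Y''|\ge M^{-C_2}$.

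Fix such an index and freeze the other coordinates. Cover $[-1,1]$ by intervals of length $M^{-C_2-3}$, and consider an interval that contains such an $\omega$. By the $C^3$ bound, one of $\operatorname{Re}Y'$, $\operatorname{Im}Y'$, $\operatorname{Re}Y''$, $\operatorname{Im}Y''$ has modulus at least $M^{-C_2}/8$ on the whole interval.

If a real function has first derivative at least $\rho$ in modulus on an interval, then it lies in $(-\varepsilon,\varepsilon)$ on a set of measure at most $2\varepsilon/\rho$. The corresponding bound for the second derivative is $4\sqrt{\varepsilon/\rho}$. Summing over intervals and indices, we get
$$\mathbb P(\mathcal G_j\cap\{|Y_j|<\varepsilon\})\le M^C\sqrt\varepsilon.$$
It remains to take $\varepsilon=j^{-A}$ with $A$ large. ∎

### 4.4 Proof of Theorem 2.3

Part (i) follows from Lemma 2.1, (2.2) and Corollary 3.2, with $N(x)=\#\{j:\tau_j>x\}$. On $\Omega_\omega$, the same corollary and (2.3), with $\eta$ close to $1$, give the lower bound for $\mathcal E_k$ in (2.5).

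For the upper bound, we use Propositions 4.1 and 4.2 with the Borel–Cantelli lemma. Almost surely there is $j_0$ such that, for $j\ge j_0$,
$$\tau_{j-1}-\tau_j\ge j^{-C},\qquad|Y_j|/\kappa_j\ge j^{-C}.\tag{4.7}$$
Take $X=\{\tau_j:\ j\ge j_0,\ \tau_j>k^{-2}\}$. Only indices $j\le Ck^{2d}$ occur. By (2.3), (4.7) and Lemma 2.1, the hypotheses of Theorem 3.3 hold with $A$ independent of $k$. This proves (2.5) for $k\ge k_0$. For $2\le k<k_0$, use $\mathcal E_k\le\mathcal E_{k_0}\le C$. ∎

## 5 The convergence law on the discrete level

Let $V_h\subset H_0^1(\Omega)$ be the complexification of a real finite element space, and let $\Pi$ be the orthogonal projection onto it. The preconditioned Galerkin iteration is given by (2.1), with $T$ replaced by $\Pi T\Pi$ and $r_0$ by $\Pi r_0$, which we assume nonzero. Denote its logarithmic residual reduction by $\mathcal E_k^h$.

**Theorem 5.1.**

*(i) Theorem 2.3(i) holds for $\mathcal E_k^h$, with the same sequence $\epsilon_k$ for all $V_h$.*

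*(ii) Under Assumption 2.2, for almost every $\omega$ and all $\varepsilon,\beta_0>0$, there are $c,C,h_0>0$ with the following property. Suppose that $h\le h_0$ and*
$$\|u-\Pi u\|\le h\,\|u\|_{H^2}\qquad\text{for all }u\in H^2\cap H_0^1(\Omega_\omega).$$
*Then (2.5) holds for $\mathcal E_k^h$ whenever $2\le k\le h^{-c}$ and $\beta\ge\beta_0$.*

*Proof.* The nonzero eigenvalues of $\Pi T\Pi$ come in pairs $\pm\tau_j^h$, and $\tau_j^h\le\tau_j$ by the min-max principle. So Corollary 3.2 applies with the same $N$ as before. This gives (i) and the lower bound for $\mathcal E_k^h$ in (ii).

On $\Omega_\omega$, elliptic regularity gives $\|T-\Pi T\Pi\|+\|r_0-\Pi r_0\|\le Ch$. By (4.7), for $j_0\le j\le Ck^{2d}$ the eigenvalues move by $O(h)$ and their spectral projections by $O(hk^C)$, provided that $hk^C$ is small. If $k\le h^{-c}$ with $c$ and $h_0$ small, the set $\{\tau_j^h:\ j\ge j_0,\ \tau_j^h>k^{-2}\}$ therefore satisfies (a)–(c) of Theorem 3.3, with $A$ independent of $h$ and $k$. We conclude as in Section 4.4. ∎

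## 6 Consequences and exceptional domains

### 6.1 The superlinear regime and the constant $K_0$

By Lemma 2.1, the singular values in (1.1) on the operator level are $\rho_{2j-1}=\rho_{2j}=\beta\tau_j$. Put
$$K^{(d)}=4\Big(\frac{v_d}{\pi v_{d-1}}\Big)^{2/d},\qquad\text{so that}\qquad K^{(2)}=2,\quad K^{(3)}\approx2.259.$$

**Corollary 6.1.** *Fix $\beta>0$. On every bounded open set and for every $f$, inequality (1.1) holds with $K_0=K^{(d)}$ up to a factor $e^{o(k)}$. Under Assumption 2.2, on almost every domain and for every $\varepsilon>0$,*
$$\frac{\|r_k\|}{\|r_0\|}=\frac{(\alpha\beta/2)^k}{(k!)^{1/d}}\;e^{O(k^{1-1/d+\varepsilon})}.\tag{6.1}$$
*On these domains (1.1) with $K_0=K^{(d)}$ is an equality up to $e^{o(k)}$, and with any larger $K_0$ it fails for all large $k$.*

*Proof.* Since $0\le\operatorname{arsinh}u-\log2u\le1/(2u)$,
$$\Phi_k(\beta)=k\log\frac2{\alpha\beta}+\frac1d\log k!+O(k^{1-1/d}).$$
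By (2.2), $\rho_j\sim\beta(2\Theta/j)^{1/d}$. So the product in (1.1) equals
$$\big(\beta(2\Theta)^{1/d}K_0^{-1/2}\big)^k\,(k!)^{-1/d}\,e^{o(k)}.$$
By (2.4), $(2\Theta)^{1/d}K_0^{-1/2}=\alpha/2$ exactly when $K_0=K^{(d)}$. Now apply Theorem 2.3. ∎

Some correction factor is needed in the first assertion. If $r_0$ is the real part of an eigenvector for $\tau_1$, then $\|r_1\|/\|r_0\|=(1+\rho_1^{-2})^{-1/2}$. So no $K_0>1$ makes (1.1) literally true for all data and all $k$.

### 6.2 The convection-dominated regime

**Corollary 6.2.** *Under Assumption 2.2, the following holds on almost every domain. Let $k(\beta,\ell)$ be the first step with $\|r_k\|\le e^{-\ell}\|r_0\|$. If $\beta\to\infty$, $\ell/\log\beta\to\infty$ and $\ell/\beta^d\to0$, then*
$$k(\beta,\ell)\sim\Big(\frac{d+1}d\,\alpha\beta\ell\Big)^{d/(d+1)}.$$
*In the plane, the right side is $\big(9|\Omega|\beta^2\ell^2/(16\pi)\big)^{1/3}$.*

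*Proof.* Denote the right side by $k_*$. For $k\asymp k_*$ we have $k^{1/d}/\beta\to0$ and $\log k=o(\ell)$. Hence (2.5) gives
$$\mathcal E_k\sim\frac d{d+1}\,\frac{k^{1+1/d}}{\alpha\beta}=\ell\,(k/k_*)^{1+1/d}.$$
Since $\mathcal E_k$ is nondecreasing in $k$, the claim follows. ∎

For comparison, the linear estimate based on the interval $[-\tau_1,\tau_1]$ gives $O(\beta\ell)$ steps.

### 6.3 The square and the disk

In the plane, fix $\beta$, take $f=1$, and define
$$q(\Omega)=\limsup_{k\to\infty}\sqrt k\,\big(\|r_k\|/\|r_0\|\big)^{1/k}.$$
By (6.1), $q(\Omega)=\beta\sqrt{e|\Omega|/(16\pi)}$ on almost every domain. The words "almost every" cannot be removed, because Theorem 3.1 counts only distinct eigenvalues.

**Example 6.3 (the square).** The eigenvalues of the unit square are $\pi^2(l_1^2+l_2^2)$ with positive integers $l_1,l_2$. By Landau's theorem, the sums of two squares have density zero among the integers. So Corollary 3.2 applies with every $\Theta>0$, and $q(\Omega)=0$.

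**Example 6.4 (the disk).** Only $O(\kappa)$ radial eigenfunctions of a disk have eigenvalue below $\kappa^2$, and the other eigenfunctions come in pairs. So Corollary 3.2 applies with $\Theta/2$ in place of $\Theta$, and $q(\Omega)\le\beta\sqrt{e|\Omega|/(32\pi)}$. Now take the disk as $\Omega_0$ and let $\delta\to0$. We conclude that $q$ is discontinuous at the disk in the $C^m$ topology, for every $m$. This contrasts with the continuity of the upper bounds proved in [9].

### 6.4 Conclusions and future directions

For constant wind, the volume determines the slowest possible asymptotic convergence curve. A fixed source satisfying Assumption 2.2 attains this curve on almost every domain, while spectral multiplicities can make the iteration faster.

The estimates of Section 3 are not tied to constant coefficients, but we have verified the hypotheses of the lower bound only for constant wind and the Laplacian. Variable coefficients, the optimal exponent $c$ in Theorem 5.1 and the effect of rounding errors remain open. It would also be interesting to know whether the surface area of $\partial\Omega$ appears in (6.1) at order $k^{1-1/d}$.
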